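# Exact Limits of Greedy Cluster Splitting in Transition-Independent MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Fiscko, Kar, and Sinopoli assign the agents of a transition-independent Markov decision process (TI-MDP) to control clusters by greedy splitting, but give no approximation ratio for this method. This work determines the ratio exactly when rewards are separable and each agent's transition depends only on its own state and signal. With $k$ clusters, greedy splitting attains a fraction $(\log_2 k+O(1))/k$ of the optimal $k$-cluster value in the worst case. To guarantee half of that value, it needs $2^{k\ln 2+O(1)}$ clusters.

The exact ratio is also the best possible for every method that separates agents only through optimal two-way splits of positive gain, even if it may merge and re-split without limit. With optimal splits into at most $h$ parts, the best ratio is $(\log_{h/(h-1)}k+O(1))/k$ for fixed $h$, and a constant ratio requires $h=\Omega(k)$. Finally, the exact ratio of greedy splitting is found for submodular cluster values. It is again $(\log_2 k+O(1))/k$.

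## 1 Introduction

A central planner (CP) who influences a large population can rarely address every agent separately. In cluster-based control, the CP partitions the agents once and then sends one signal to each cluster at every time step. The partition limits everything the CP can later achieve, so it matters how much value a practical partitioning method gives up.

### 1.1 Cluster Assignment in TI-MDPs

Fiscko, Kar, and Sinopoli [1] model this setting as a TI-MDP and propose a greedy splitting algorithm, GSA-R, to choose the clusters. It starts from one cluster and repeatedly makes the two-way split that adds the most value. They show that the value never decreases, and they use submodularity to argue that the gains diminish. They also observe that the known error bound for greedy splitting does not carry over to maximization.

Since the first split is optimal, GSA-R obtains at least $2/k$ of the optimal $k$-cluster value in the systems studied below. We know of no better guarantee in the literature, and of no result limiting what the guarantee could be.

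### 1.2 Greedy Splitting

For minimization, the method is well understood. It has ratio $2-2/k$ for minimum $k$-cut [2] and for monotone submodular partitioning [3]. Xiao, Cai, and Yao [4] found the exact ratio for minimum $k$-cut when larger splits are allowed. Bérczi et al. [5] give a tight example for monotone submodular minimization using a laminar matroid.

### 1.3 Our Contributions

We consider *decoupled* systems, in which rewards add over agents and each agent's transition depends only on its own state and signal. GSA-R is run to $m$ clusters and compared with the optimum for $k$ clusters. For $k\ge3$, $m\ge2$, and $d=\lfloor\log_2m\rfloor$, define

$$
\rho_p(k,m)=1-\Big(1-\frac2k\Big)\Big(1-\frac1p\Big)^{d-1}\Big(1-\frac{m-2^d}{2^d\,p}\Big). \tag{1}
$$

1. **The worst-case ratio of GSA-R is exactly $\rho_k(k,m)$** (Theorems 1 and 2).
2. **No method built from optimal two-way splits does better** (Theorem 2). The method may know the whole model, choose what to split, and merge or intersect sets freely. It may not make splits that gain nothing.
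3. **Larger splits help only slowly.** For the same class with splits into at most $h$ parts, where $2\le h\le\min\{k,m\}$, the best ratio is $\Theta(\min\{1,\frac hk\ln\frac{em}{h}\})$. For fixed $h$ and $m=k$, we also find the leading constant (Theorem 3).
4. **With submodular cluster values, the ratio of GSA-R is exactly $\rho_{k-1}(k,m)$** (Theorems 1 and 4).

For $p\in\{k-1,k\}$, formula (1) gives $\rho_p(k,k)=(\log_2k+O(1))/k$. It first reaches $1/2$ when $\log_2m=k\ln2+O(1)$.

Section 2 states the problem and Section 3 proves the guarantees. Sections 4 and 5 construct the hard systems. Section 6 gives examples, including one showing that GSA-R has no guarantee once the dynamics are coupled.

### 1.4 Comparison to Other Partitioning Results

Cluster assignment in a decoupled system is a segmentation problem in the sense of Kleinberg, Papadimitriou, and Raghavan [6]. It is also welfare maximization with identical XOS valuations [7], [8]. Standard greedy selection achieves $1-(1-1/k)^m$ for such problems [6], [9]. Formula (1) has the same shape, with roughly $\log_2m$ in place of $m$. Welfare maximization with identical submodular valuations also admits constant ratios in polynomial time [10]. Our lower bounds therefore concern splitting, and they use no complexity assumption.

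Recursive bisection is known to perform badly for balanced graph partitioning [11], which has a minimization objective and size constraints. The price of hierarchy [12] compares one nested sequence of clusterings with the optimum at every level. Here there is one target $k$, and the lower bounds allow sequences that are not nested.

Two ideas in Section 3 have antecedents. Kearns and Mansour [13] analyze top-down decision trees by comparing the best leaf with an average leaf. Following the pieces while their number doubles is the argument of de Bruijn and Erdős [14] for stick breaking.

## 2 Problem Statement

### 2.1 Decoupled Systems

Let $\mathcal N$ be a set of $N$ agents with finite state spaces. Fix a finite signal set, a discount factor $\gamma\in(0,1)$, and an initial state. A *clustering assignment* $\mathcal C$ is a partition of $\mathcal N$. At each step the CP observes the joint state $x$ and chooses one signal per cluster. Write $\alpha_n$ for the signal that agent $n$ receives.

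**Assumption 1.** The system is *decoupled*:

$$
p(x'\mid x,\boldsymbol\alpha)=\prod_n p_n(x_n'\mid x_n,\alpha_n),\qquad r(x,\boldsymbol\alpha)=\sum_n r_n(x_n,\alpha_n),\qquad r_n\ge0 .
$$

This assumption holds everywhere except in Section 6.3. Let $V(\mathcal C)$ be the optimal discounted value under $\mathcal C$, and let $V_k^*$ be its maximum over assignments with at most $k$ clusters. The *cluster value* $f(S)$ is the optimal value of the system that consists of the agents in $S$ as a single cluster, with $f(\emptyset)=0$. For a vector $v$, write $v(X)=\sum_{n\in X}v_n$.

**Lemma 1. Structure of Cluster Values.** *We have $V(\mathcal C)=\sum_{S\in\mathcal C}f(S)$. For each $S$ there is a vector $v^S\ge0$ with $v^S(S)=f(S)$ and $v^S(X)\le f(X)$ for all $X\subseteq S$. Moreover, $f$ is monotone and subadditive.*

*Proof.* The optimal value function of a cluster involves only that cluster's state and signal. The sum of these functions therefore solves the Bellman equation of the clustered system, which gives the first claim.

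Let $v^S_n$ be the expected discounted reward of agent $n$ under an optimal policy for $S$. If only the rewards of $X$ are counted, the optimal value function of $X$ solves the Bellman equation on the state space of $S$. Hence $v^S(X)\le f(X)$.

Subadditivity follows from $f(S)=v^S(X)+v^S(S\setminus X)$. For monotonicity, run an optimal policy for $X$ on $S$ and use $r_n\ge0$. ∎

We write $V(\Gamma)=\sum_{U\in\Gamma}f(U)$ for any family $\Gamma$ of disjoint clusters. Keeping the $h$ best clusters of an optimal assignment, and merging the rest into one of them, gives

$$
V_h^*\ge \tfrac hk\,V_k^*\qquad(h\le k). \tag{2}
$$

**Lemma 2. Realization.** *Let $\{a_\sigma\}$ be a finite family of non-negative vectors on $\mathcal N$. For every $\gamma$, there is a decoupled system in which $f(S)$ is a fixed positive multiple of $\max_\sigma a_\sigma(S)$. One may require either two states per agent, or two signals and deterministic agents.*

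*Proof.* For two states, scale the vectors into $[0,1]$. Signal $\sigma$ sends agent $n$ to state 1 with probability $a_\sigma(n)$ and to state 0 otherwise. The reward is the state, and all agents start at 0. Then $f(S)=\frac{\gamma}{1-\gamma}\max_\sigma a_\sigma(S)$.

For two signals, map $\{0,1\}^\ell$ onto the family. Each agent records its first $\ell$ signals and earns nothing while doing so. It then earns the corresponding $a_\sigma(n)$ at every step. Then $f(S)=\frac{\gamma^\ell}{1-\gamma}\max_\sigma a_\sigma(S)$. ∎

We drop the multiple, which does not affect ratios. We call $\sigma$ a signal that *pays* $a_\sigma(n)$ to agent $n$.

**Remark 1.** Lemma 6 of [1] asserts that submodular rewards give submodular values. Its argument holds the control fixed, and the conclusion can fail for optimal values. For the vectors $(1,0,0)$ and $(0,1,1)$, agent 3 adds 0 to $\{1\}$ but adds 1 to $\{1,2\}$. We therefore treat submodularity of $f$ as an additional hypothesis.

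### 2.2 Splitting Methods

The *gain* of a cluster $U$ is

$$
g(U)=\max_{X\subseteq U}\big[f(X)+f(U\setminus X)-f(U)\big]\ge0 .
$$

**Definition 1.** *GSA-R* [1, Algorithm 3] starts from $\widehat{\mathcal C}_1=\{\mathcal N\}$. It forms $\widehat{\mathcal C}_{t+1}$ by making a two-way split of largest gain among all clusters of $\widehat{\mathcal C}_t$. Write $\widehat V_t=V(\widehat{\mathcal C}_t)$.

**Definition 2.** The subroutine $\mathrm{Split}_j(S)$ returns a partition of $S$ into at most $j$ clusters that has maximum value and, subject to this, the fewest clusters. Remaining ties may be broken in any way.

An *$h$-split method* starts with the set $\mathcal N$. It may form unions, intersections, and differences of sets it has. It may also apply $\mathrm{Split}_j$, for any $j\le h$, to a set it has and keep the parts. After any number of steps, it outputs an assignment whose clusters are among its sets. Its choices may be random and may depend on the whole model.

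The rule of fewest clusters excludes splits that gain nothing. Without it, a method could break the population into singletons and assemble any assignment by unions.

GSA-R is a 2-split method once its zero-gain splits are omitted, and omitting them does not change its value. Indeed, if $g(U)=0$, then Lemma 1 forces $f(X)=v^U(X)$ for all $X\subseteq U$, so no later split inside $U$ gains anything.

## 3 Performance of Greedy Splitting

**Theorem 1. Guarantee for GSA-R.** *Consider a decoupled system with $k\ge3$ and $2\le m\le N$. Then $\widehat V_m\ge\rho_k(k,m)\,V_k^*$. If $f$ is submodular, then $\widehat V_m\ge\rho_{k-1}(k,m)\,V_k^*$.*

Two lemmas are needed. Fix an optimal assignment $O_1,\dots,O_k$, allowing empty sets.

**Lemma 3. Value of One More Cluster.** *Let $\Gamma$ be a non-empty family of disjoint clusters with union $S$. Some partition of $S$ into at most $|\Gamma|+1$ clusters has value at least*

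$$
V(\Gamma)+\frac1k\Big(\sum_{j=1}^k f(S\cap O_j)-V(\Gamma)\Big).
$$

*If $|\Gamma|=1$ and $f$ is submodular, the factor $1/k$ may be replaced by $1/(k-1)$.*

*Proof.* Consider the partition into $S\cap O_j$ and the sets $U\setminus O_j$ for $U\in\Gamma$. By Lemma 1, its value is at least

$$
f(S\cap O_j)+V(\Gamma)-\sum_{U\in\Gamma}v^U(U\cap O_j).
$$

Averaging over $j$ proves the first claim.

For the second, put $S_j=S\cap(O_1\cup\dots\cup O_j)$. For $j\ge2$, submodularity gives

$$
g(S)\ge f(S\cap O_j)-\big[f(S)-f(S\setminus O_j)\big]\ge f(S\cap O_j)-\big[f(S_j)-f(S_{j-1})\big].
$$

Summing over $j=2,\dots,k$ yields $(k-1)g(S)\ge\sum_{j=1}^k f(S\cap O_j)-f(S)$. ∎

If $S$ ranges over the parts of a partition of $\mathcal N$, subadditivity gives

$$
\sum_S\sum_j f(S\cap O_j)\ge V_k^* . \tag{3}
$$

**Lemma 4. Doubling.** *For $0\le s\le t$ and $t+s\le N$,*

$$
\widehat V_{t+s}-\widehat V_t\ge\frac st\sum_{U\in\widehat{\mathcal C}_t}g(U).
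$$

*Proof.* Order the gains of the clusters in $\widehat{\mathcal C}_t$ as $g_1\ge\dots\ge g_t$. Before the $i$th of the next $s$ splits, at least one of the first $i$ clusters is still intact. That split therefore gains at least $g_i$. Finally, $g_1+\dots+g_s\ge\frac st(g_1+\dots+g_t)$. ∎

*Proof of Theorem 1.* Let $p=k$, or $p=k-1$ in the submodular case, and put $R_t=V_k^*-\widehat V_t$. Apply Lemma 3 to each cluster separately and use (3) to obtain

$$
\sum_{U\in\widehat{\mathcal C}_t}g(U)\ge R_t/p. \tag{4}
$$

By Lemma 4, $R_{t+s}\le(1-\frac{s}{tp})R_t$. The first split is optimal, so $R_2\le(1-2/k)V_k^*$ by (2). Apply the recursion with $s=t$ for $t=2,4,\dots,2^{d-1}$, and then with $t=2^d$ and $s=m-2^d$. The result is (1). ∎

## 4 Limits of Splitting Methods

The hard systems arrange the agents in a grid. Giving each row its own cluster is a good assignment. However, every optimal split into few parts keeps the columns whole, so a splitting method can never separate the rows.

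### 4.1 Grid Systems

Fix an integer $L$, a number $u\in(0,1)$, and a finite set $B$ of positive integers with $1\in B$ and $\max B\ge L/2$. Give the elements $\tau\in B$ positive weights $w_\tau$ that sum to 1. Define

$$
\psi(t)=\sum_{\tau\in B}w_\tau\min\{t,\tau\},\qquad \Psi_j(t)=\sum_{\tau\in B}w_\tau\min\{t,j\tau\},\qquad \theta(t)=\frac{\psi(t)}t .
$$

Thus $\Psi_0=0$, and $\Psi_j(t)=j\psi(t/j)$ for $j\ge1$. The function $\theta$ equals 1 on $(0,1]$ and strictly decreases on $[1,\infty)$. For non-negative $y_1,\dots,y_j$ with sum at most $t$,

$$
\sum_a\psi(y_a)=\sum_\tau w_\tau\sum_a\min\{y_a,\tau\}\le\Psi_j(t). \tag{5}
$$

Equality holds if the $y_a$ are integers that sum to $t$ and differ by at most 1. In that case, for each $\tau$, they are all at most $\tau$ or all at least $\tau$.

**Definition 3.** The *grid system* has agents $[k]\times[L]$, where $[k]=\{1,\dots,k\}$, and two kinds of signal.

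- For each $c\in[k]$, a *row signal* pays $u$ to every agent in row $c$.
- For each non-empty $T\subseteq[L]$, a *block signal* pays $\theta(|T|)$ to every agent in $[k]\times T$.

All other payments are zero. Lemma 2 realizes this as a decoupled system.

**Lemma 5. Columns Are Never Divided.** *Let $2\le h\le k$. Suppose that*

$$
\Psi_{j+s}(t)>\Psi_j(t)+\frac{su}{k}\big(t-\Psi_j(t)\big) \tag{6}
$$

*for all integers $j\ge0$, $s\ge1$, and $t\le L$ with $j+s\le\min\{h,t\}$. Then every output of an $h$-split method with at most $m$ clusters satisfies*

$$
V(\mathcal C)\le k\Psi_m(L)\le\frac{\Psi_m(L)}{uL}\,V_k^* .
$$

*Proof.* Call a set *aligned* if it has the form $[k]\times T$. Aligned sets include $\mathcal N$ and are closed under unions, intersections, and differences. We show that the subroutine preserves alignment.

Suppose it divides $[k]\times T$ into $X_1,\dots,X_p$, where $2\le p\le h$, and put $t=|T|$. The partition into single columns pays every agent 1, the largest possible payment. The rule of fewest clusters therefore gives $p\le t$. Dividing the columns evenly into $p$ groups earns at least $k\Psi_p(t)$, so

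$$
\sum_a f(X_a)\ge k\Psi_p(t). \tag{7}
$$

Choose a best signal for each $X_a$.

*Step 1: none of these is a row signal.* Suppose that $s\ge1$ of them are row signals and $j=p-s$ are block signals. For $i\in T$, let $\beta_i\in[0,1]$ be the largest payment that these block signals make in column $i$, with $\beta_i=0$ if there is none. Put $\beta=\sum_{i\in T}\beta_i$.

Assign each column with $\beta_i>0$ to a signal attaining $\beta_i$. A block signal with set $T'$ that is assigned $y\le|T'|$ columns contributes $y\,\theta(|T'|)\le\psi(y)$. Hence $\beta\le\Psi_j(t)$ by (5).

In each column, at most $s$ agents are paid by row signals, and $\max\{u,\beta_i\}\le\beta_i+u(1-\beta_i)$. Since $su\le k$,

$$
\sum_a f(X_a)\le k\beta+su(t-\beta)\le k\Psi_j(t)+su\big(t-\Psi_j(t)\big)<k\Psi_p(t).
$$

The last step is (6), and it contradicts (7).

*Step 2: each $X_a$ is aligned.* Let $T_a$ be the set of the block signal chosen for $X_a$. Put $y_a=|X_a\cap([k]\times T_a)|/k$, so that $y_a\le|T_a|$ and $\sum_ay_a\le t$. By (7) and (5),

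$$
\Psi_p(t)\le\sum_a y_a\theta(|T_a|)\le\sum_a\psi(y_a)\le\Psi_p(t).
$$

Equality holds throughout. In particular, $\sum_a\min\{y_a,\tau\}=\min\{t,p\tau\}$ for every $\tau\in B$.

Taking $\tau=1$ gives $y_a\ge1$ for all $a$. Since $\theta$ strictly decreases on $[1,\infty)$, equality then forces $y_a=|T_a|$, that is, $X_a\supseteq[k]\times T_a$. Taking $\tau=\max B$, for which $p\tau\ge L\ge t$, gives $\sum_ay_a=t$. Hence $X_a=[k]\times T_a$.

All output clusters are therefore aligned. The value of $[k]\times T$ is $\max\{k\psi(|T|),u|T|\}$, which equals $k\psi(|T|)$ by (6) with $j=0$ and $s=1$. Now (5) gives $V(\mathcal C)\le k\Psi_m(L)$. The assignment by rows gives $V_k^*\ge ukL$. ∎

### 4.2 Two-Way Splits

**Theorem 2. Optimality of GSA-R among 2-Split Methods.** *Let $k\ge3$, $m\ge2$, and $\varepsilon>0$. There is a decoupled system with $m\le N\le k(k+1)m$ on which every output of a 2-split method with at most $m$ clusters has value at most $(\rho_k(k,m)+\varepsilon)V_k^*$. In particular, the worst-case ratio of GSA-R is exactly $\rho_k(k,m)$.*

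*Proof.* Put $q=1-1/k$ and $L=(k+1)2^d$. Let $t_i=L/2^i$ for $0\le i\le d$, so that $t_d=k+1$. Define

$$
\ell_0=q,\qquad \ell_i=(1-2/k)\,q^{\,i-1}\quad(1\le i\le d).
$$

Let $\lambda$ be the piecewise linear function on $[0,L]$ through the points $(0,0)$, $(1,0)$, and $(t_i,\ell_it_i)$ for $0\le i\le d$. From left to right, its slopes are

$$
0<\ell_d\big(1+\tfrac1k\big)<\dots<\ell_1\big(1+\tfrac1k\big)<1 .
$$

So $\lambda$ is convex. On $[0,L]$, the function $\psi(t)=t-\lambda(t)$ has the form required in Section 4.1, with $B=\{1,t_d,\dots,t_1\}$ and $\max B=L/2$.

We check (6) for $h=2$ and any $u<1$. Note that $\lambda(t)/t$ is non-decreasing.

- For $(j,s)=(0,1)$, we have $\Psi_1(t)\ge(1-\ell_0)t=t/k$.
- For $(j,s)=(0,2)$, we have $t/2\le t_1$, so $\Psi_2(t)=t-2\lambda(t/2)\ge(1-\ell_1)t=2t/k$.
- For $(j,s)=(1,1)$, condition (6) reads $\lambda(t)-2\lambda(t/2)>u\lambda(t)/k$.

In the last case $t\ge2$, so $\lambda(t)>0$. It is thus enough to prove

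$$
2\lambda(t/2)\le q\lambda(t)\qquad(1\le t\le L). \tag{8}
$$

The left side is convex, and the right side is linear between consecutive points of $1,t_d,\dots,t_0$. It suffices to check these points.

At $t=1$ both sides vanish. At $t=t_d$,

$$
2\lambda(t_d/2)=2\ell_d\,\frac{k+1}{k}\cdot\frac{k-1}{2}=q\,\ell_dt_d .
$$

At $t=t_i$ with $1\le i<d$, equality holds because $\ell_{i+1}=q\ell_i$. At $t=t_0$, inequality (8) says that $1-2/k\le q^2$, which is true. This proves (6).

Finally, $L/m$ lies in $[1,t_d]$, where $\lambda(t)=\ell_d\frac{k+1}{k}(t-1)$. Therefore

$$
\frac{\Psi_m(L)}L=1-\frac mL\,\lambda\Big(\frac Lm\Big)=1-\ell_d\Big(1-\frac{m-2^d}{2^dk}\Big)=\rho_k(k,m).
$$

Lemma 5 bounds the ratio by $\rho_k(k,m)/u$. Take $u$ close to 1. Theorem 1 gives the matching guarantee. ∎

**Remark 2.** This system has a realization with two signals and $O(k^2m^2)$ states per agent. The CP sends one bit to select a row or a block, followed by an $L$-bit indicator vector. An agent stores only the time, the first bit, the number of ones in the vector, and the entry for its own row or column. Invalid words pay nothing.

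**Remark 3.** In [1] it is suggested to stop when the gain is small. If the best available gain at $t$ clusters is $\delta$, then (4) certifies

$$
V_k^*-\widehat V_t\le kt\,\delta .
$$

The factor $kt$ is best possible for $t=2^d\ge2$. In the system above, as $u\to1$, the quantities $V_k^*/N$, $\widehat V_t/N$, and $\widehat V_{t+1}/N$ tend to $1$, $\rho_k(k,t)$, and $\rho_k(k,t+1)$. By (1), the last two differ by $(1-\rho_k(k,t))/(kt)$.

### 4.3 Larger Splits

**Theorem 3. Limits of $h$-Split Methods.** *Let $2\le h\le\min\{k,m\}$ and $b=h/(h-1)$. Put*

$$
J=\Big\lfloor\log_b\frac{m+h-2}{2h-2}\Big\rfloor,\qquad I=\Big\lceil\log_b\frac mh\Big\rceil .
$$

*(a) Some $h$-split method outputs at most $m$ clusters and obtains at least $\big[1-(1-\frac hk)(1-\frac1k)^J\big]V_k^*$ on every decoupled system.*

*(b) For every $\varepsilon>0$, there is a decoupled system on which every output of an $h$-split method with at most $m$ clusters has value at most $\big(\frac{h+I}{k}+\varepsilon\big)V_k^*$.*

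*Proof.* (a) Begin with $\mathrm{Split}_h(\mathcal N)$. By (2), its shortfall from $V_k^*$ is at most $(1-h/k)V_k^*$. Then perform $J$ rounds. In each round, divide the $t$ current clusters into $\lceil t/(h-1)\rceil$ groups of at most $h-1$ clusters. Replace each group $\Gamma$ by the output of $\mathrm{Split}_{|\Gamma|+1}$ on its union.

By Lemma 3 and (3), the shortfall after a round is at most $1-1/k$ times the shortfall before it. The new number of clusters $t'$ is at most $t+\lceil t/(h-1)\rceil$, so $t'+h-2\le b(t+h-2)$. After $J$ rounds, there are at most $(2h-2)b^J-(h-2)\le m$ clusters.

(b) Take a large integer $D$ and a small $\eta>0$. Put

$$
L=h^{D+1},\qquad z=(h-1)^{D+1},\qquad \tau_i=(h-1)^ih^{D-i}\quad(0\le i\le D).
$$

With $W=D+1+z+k+\eta$, use the grid system given by $u=k/W$ and

$$
W\psi(t)=\sum_{i=0}^D\min\{t,\tau_i\}+(z+k)\min\{t,1\}+\eta\min\{t,L\}.
$$

Let $1\le j\le\min\{h,t\}$ and $t\le L$. The increment $\min\{t,j\tau\}-\min\{t,(j-1)\tau\}$ is non-increasing in $j$. Hence

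$$
W\big[\Psi_j(t)-\Psi_{j-1}(t)\big]\ge\sum_{i=0}^D\big[\min\{t,h\tau_i\}-\min\{t,(h-1)\tau_i\}\big]+z+k .
$$

Since $h\tau_0=L$, $h\tau_{i+1}=(h-1)\tau_i$, and $(h-1)\tau_D=z$, the sum telescopes to $t-\min\{t,z\}$. Each increment $\Psi_j(t)-\Psi_{j-1}(t)$ therefore exceeds $t/W=ut/k$. Adding $s$ consecutive increments proves (6).

By Lemma 5, the ratio is at most

$$
\frac{\Psi_m(L)}{uL}\le\frac1k\Big[\sum_{i\ge0}\min\Big\{1,\frac mh\,b^{-i}\Big\}+\frac{(z+k)m}{L}+\eta\Big].
$$

The first $I$ terms of the series total at most $I$. The rest total at most $\sum_{i\ge0}b^{-i}=h$. Finally, $(z+k)m/L\to0$ as $D\to\infty$. ∎

To compare the two bounds, note that $1/h\le\ln b\le2/h$ and $I-J\le\log_b2+2\le2h$. The ratio in (a) is at least $1-e^{-(h+J)/k}$. The best ratio of an $h$-split method is therefore

$$
\Theta\Big(\min\Big\{1,\frac hk\ln\frac{em}h\Big\}\Big),
$$

with absolute constants. For $m=k$, it stays bounded away from zero only if $h=\Omega(k)$. For $m=k$ and fixed $h$, both bounds equal $(\log_bk+O(1))/k$.

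## 5 Submodular Systems

The analysis in [1] rests on submodularity. This section shows that the hypothesis improves the ratio of GSA-R only by changing $p$ from $k$ to $k-1$ in (1).

**Theorem 4. Exact Ratio for Submodular Values.** *Let $k\ge3$, $m\ge2$, and $\varepsilon>0$. There is a decoupled system with monotone submodular $f$ on which every run of GSA-R satisfies $\widehat V_m\le(\rho_{k-1}(k,m)+\varepsilon)V_k^*$.*

*Proof.* A monotone submodular function with $f(\emptyset)=0$ is the maximum of finitely many non-negative additive functions [7]. These may be taken to be its vectors of marginal values along all orderings of $\mathcal N$. By Lemma 2, it suffices to construct the set function.

*A matroid.* Put $r_i=(k-2)^i(2k-2)^{d+1-i}$ for $0\le i\le d+1$, and $e_i=r_i/(2k-2)$ for $i\le d$. These integers satisfy

$$
r_{i+1}+ke_i=r_i,\qquad 2(r_{i+1}+e_i)=r_i. \tag{9}
$$

Let $M_{d+1}$ be the uniform matroid of rank $r_{d+1}$ on $kr_{d+1}$ elements. For $i=d,\dots,0$, define:

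- $H_i$, the direct sum of $M_{i+1}$ and a free matroid on $ke_i$ elements;
- $M_i$, the truncation of $H_i\oplus H_i$ to rank $r_i$.

By (9), $H_i$ has rank $r_i$, so the truncation leaves each copy of $H_i$ unchanged.

By induction, the ground set of $M_i$ is a disjoint union of $k$ bases. To form one, take from each copy of $H_i$ one of the $k$ disjoint bases of $M_{i+1}$ together with $e_i$ unused free elements. This set is independent in $H_i\oplus H_i$ and has size $r_i$ by (9).

Let $\mathcal N$ be the ground set of $M_0$, so that $N=kr_0$. Let $\mathrm{rk}$ be the rank function of $M_0$.

*A tree of splits.* The root is $\mathcal N$. A node of depth $i$ is a set $U$ on which $M_0$ restricts to $M_i\oplus F$, where $F$ is free and possibly empty. For $i\le d$, its children are the two copies of $H_i$, with $F$ added to the first. Both children have the form required at depth $i+1$.

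For a node $U$ of depth $i$,

$$
|U|-\mathrm{rk}(U)=(k-1)r_i. \tag{10}
$$

Any split of $U$ gains at most $r_i$ in rank, because free elements cancel and each side has rank at most $r_i$ in $M_i$. For $i\le d$, the split into children gains exactly $r_i$.

*Removing ties.* For every node of depth $i\le d$, join each element of one child to each element of the other by an edge of weight $N^{-2i}$. Let $c(S)$ be the total weight of the edges that meet $S$. This function is monotone and submodular. Under $c$, the gain of a split is the weight of the edges between its two sides.

Consider a node $U$ of depth $i\le d$. The split into children cuts all edges created at $U$. Every other split leaves one of them uncut, since they form a connected bipartite graph on $U$. The other edges inside $U$ come from its descendants and have total weight less than $N^2N^{-2(i+1)}=N^{-2i}$. So the split into children is the unique best split under $c$.

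Set $f=\mathrm{rk}+\eta c$ with $0<\eta\,c(\mathcal N)<1$. The split into children is then the unique best split under $f$. Since the $r_i$ are strictly decreasing integers, GSA-R splits all nodes of one depth before any node of the next.

*The value.* At $m$ clusters, GSA-R has $2^{d+1}-m$ nodes of depth $d$ and $2(m-2^d)$ nodes of depth $d+1$. We have $2r_{i+1}=(1-\frac1{k-1})r_i$. By (10), the ranks of the clusters therefore sum to $N-\Delta$, where

$$
\Delta=(k-1)\,r_0\Big(1-\frac1{k-1}\Big)^d\Big(1-\frac{m-2^d}{2^d(k-1)}\Big)=N\big(1-\rho_{k-1}(k,m)\big).
$$

The last equality uses $(1-\frac1k)(1-\frac1{k-1})=1-\frac2k$. Thus $\widehat V_m\le N\rho_{k-1}(k,m)+2\eta\,c(\mathcal N)$. The partition into $k$ bases gives $V_k^*\ge N$. Take $\eta$ small. ∎

**Remark 4.** Theorem 4 cannot be extended to all 2-split methods. Keep $k$ clusters, some possibly empty, and merge and re-split pairs until no pair improves. Then no move of a single agent improves the value. For submodular $f$, such a local optimum has value at least $V_k^*/2$ [15]. Merging thus repairs greedy splitting under submodularity, while Theorem 2 shows that it does not do so for decoupled systems in general.

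## 6 Examples

### 6.1 Values of the Ratio

For $k=m=3$, the system of Theorem 2 is a $3\times8$ grid with $\psi(t)=\frac49\min\{t,1\}+\frac59\min\{t,4\}$. GSA-R obtains the values $8$, $16$, and $52/3$, while the three rows earn $24u$. The ratio tends to $13/18$ as $u\to1$.

The table evaluates (1) at $m=k$. Its last row is the guarantee of the method in Section 6.2.

| $k$ | 3 | 4 | 8 | 16 | 64 |
|---|---|---|---|---|---|
| GSA-R, decoupled | 0.722 | 0.625 | 0.426 | 0.279 | 0.105 |
| GSA-R, submodular | 0.750 | 0.667 | 0.449 | 0.289 | 0.106 |
| $1-(1-1/k)^k$ | 0.704 | 0.684 | 0.656 | 0.644 | 0.635 |

To guarantee half of $V_{16}^*$ on decoupled systems, GSA-R needs 860 clusters. For half of $V_{64}^*$, it needs more than $2^{42}$.

### 6.2 Greedy Selection

The standard greedy argument [6], [9] shows that the loss is avoidable. Keep a vector $v$, initially zero. At each step, choose $S\subseteq\mathcal N$ maximizing $f(S)-v(S)$. Remove its agents from their clusters, make $S$ a new cluster, and set $v=v^S$ on $S$. At the end, add any unassigned agents to an existing cluster.

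By Lemma 1, the total value is at least $v(\mathcal N)$. Comparing $S$ with $O_1,\dots,O_k$ shows that each step raises $v(\mathcal N)$ by at least $(V_k^*-v(\mathcal N))/k$. After $m$ steps, the ratio is at least $1-(1-1/k)^m$. This method enumerates the same $2^N$ cluster values as the first split of GSA-R.

### 6.3 Coupled Dynamics

The model of [1] lets an agent's transition depend on the whole state. In that generality, greedy splitting on the true value $V(\mathcal C)$ has no positive ratio for any $k,m\ge3$, even with separable rewards.

Use the signals $0,\dots,m-1$ and the following agents, all starting in state 0.

- Three *keys* each store their last signal and earn $\varepsilon$ on receiving signal 0.
- For $j=1,\dots,m-1$, *decoy* $j$ earns $\varepsilon$ on receiving signal $j$.
- One *target* moves to state 1 if the keys' states are pairwise distinct, and to state 0 otherwise. Its reward is its state.

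Separating the three keys gives $V_3^*\ge\gamma^2/(1-\gamma)$.

With $t$ clusters, the reward per step is at most $(t+2)\varepsilon$ if the keys are together, and at most $(t+1)\varepsilon$ if they occupy exactly two clusters. The first bound is attained at $t=1$. While $t<m$, it is attained again at $t+1$ by splitting off an unpaid decoy. One split cannot separate all three keys, so greedy splitting always keeps them together. It ends with value $(m+2)\varepsilon/(1-\gamma)$, which tends to zero with $\varepsilon$.

## 7 Conclusion

For decoupled TI-MDPs, the worst-case ratio of greedy cluster splitting is exactly $\rho_k(k,m)$, and it is exactly $\rho_{k-1}(k,m)$ when cluster values are submodular. Both are asymptotic to $(\log_2k)/k$ at $m=k$. Without submodularity, no rearrangement of optimal two-way splits of positive gain improves the ratio. A constant ratio at $m=k$ from such splits requires subproblems with $\Omega(k)$ clusters.

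The lower bounds do not cover methods that use deliberately suboptimal splits. They also need either the signal set or the local state spaces to grow with $k$. The ratio when both are bounded remains open, as does the exact ratio of $h$-split methods for $h\ge3$.
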